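# What Depth Costs Is What Depth Buys: The Layerwise Covering Bound Is Sharp up to Logarithms for Universal, Nondegenerate Analytic Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

In the state-transition model of Sonoda, Hashimoto, Ishikawa and Ikeda, the estimation error of depth-$k$ networks built from a layer class $F$ is bounded above through
$$\mathsf E(k)=k\log_2\bigl(2N(F,d_\infty,2^{-k})\bigr),$$
the number of bits in $k$ layers specified to $k$ binary places. We show that this number also gives a lower bound, and that it determines the approximation error.

We assume that the layers are uniformly analytic self-maps of a cube whose dimension exceeds the input dimension $d$ by at least 12, that their Jacobians are bounded away from zero on a central subcube, and that their compositions reproduce quadratic diffeomorphisms to one fixed $C^2$ tolerance. Then, up to a polylogarithmic factor in the depth, the worst-case Rademacher complexity is $\min\{1,\sqrt{\mathsf E(k)/n}\}$, and the worst-case $L^2$ approximation error for $s$-Hölder targets is $\mathsf E(k)^{-s/d}$.

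No parameterization of $F$ is needed. Under these assumptions, a single real weight added to finitely many frozen layers gives the rate $k^{-2s/d}$ of very deep ReLU networks, up to logarithms. Thin sets of weights give every exponent between $s/d$ and $2s/d$, and infinite-dimensional classes can give larger ones.

## 1 Introduction

How much information can a composition of $k$ layers hold, and how much of it can be used to fit a target? The first amount governs the estimation error and the second governs the approximation error. Both are known for ReLU networks, through constructions tailored to that architecture. This paper shows that, for a broad family of layer classes, the two amounts agree and can be read from the covering numbers of a single layer.

**The model.** We use the framework of Sonoda et al. (2026). Layers are self-maps of a state space, $F$ is the class of allowed layers, and $B(k,F)$ consists of the *words*, or compositions, of length at most $k$. For $\Lambda$-Lipschitz layers, they prove the layerwise covering bound
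$$N(B(k,F),d_\infty,\varepsilon)\le 1+k\,N\Bigl(F,d_\infty,\frac{\varepsilon}{1+\Lambda+\dots+\Lambda^{k-1}}\Bigr)^k. \tag{1}$$
They identify structures, such as contraction and nilpotency, under which the left side is much smaller. They also construct a class on a sequence space that attains (1) in the uniform distance. Their lower bound on the Rademacher complexity assumes that the words are separated on the sample, and the approximation error has to be supplied separately for each application.

**Message and evidence.** Once the layers are mildly universal, analytic and nondegenerate, and the state space has twelve spare dimensions, the right side of (1) describes the depth dependence completely, up to logarithms.

1. *(Section 3.)* It is a lower bound on the statistical cost of depth, with no separation hypothesis. It also gives matching upper and lower bounds on the $L^2$ approximation error for every Hölder class (Theorem 1).
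2. *(Section 4.)* The reason is that a word of length about $k$ can act as a lookup table with $\mathsf E(k)$ entries, however irregular the set $F$ is.
3. *(Sections 5 and 6.)* The exponents of the bias and of the variance are therefore tied together. When $\mathsf E$ grows like a power, the layer class determines the best depth but does not affect the balanced rate, up to logarithms (Corollaries 2 and 3).

**Background and position.** Cai (2024) showed that the words in a suitable finite set of maps are universal approximators. Cheng et al. (2026) identify the time needed to approximate a map by flows with a sub-Finsler distance. Kratsios et al. (2026) compile real circuits into general architectures with adjustable weights. Entropy lower bounds on approximation errors go back to Kolmogorov and Tikhomirov (1959); see Petrova and Wojtaszczyk (2023) for networks. Our contribution is the converse, for classes with no prescribed parameterization.

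**Relation to the theory of deep ReLU networks.** Bit extraction gives fixed-width ReLU networks a VC dimension of order $k^2$ (Bartlett et al., 1998, 2019). It also gives the rate $k^{-2s/d}$ (Yarotsky, 2018; Yarotsky and Zhevnerchuk, 2020; Siegel, 2023; see Nagler, 2026, for recent refinements). Related results hold for sigmoidal and polynomial activations (Koiran and Sontag, 1997; Yarotsky and Zhevnerchuk, 2020).

These are the closest earlier results, and we take from them the idea of storing data in the digits of weights. Their proofs choose all the weights so that the network does essentially exact arithmetic. Here the arithmetic is done by frozen layers that may be inexact, and the data are stored in an arbitrary set of maps. We do not improve the bounds for ReLU networks, which are not analytic.

**Roadmap.** Section 2 gives the assumptions, Section 3 the theorem, and Section 4 the mechanism behind it. Section 5 balances the two errors, and Section 6 treats examples and limitations. The proofs are in Appendices A–D.

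## 2 Setting

**Learning problem.** Vectors carry the maximum norm, and derivatives carry the induced operator norms. Put $Q_r=[-r,r]^m$. The state space is $\mathcal X=Q_{30}$, where the side length is a normalization. Inputs $x\in[-1,1]^d$ are padded with zeros, and the output layer reads the first coordinate:
$$\mathcal H_k=\{x\mapsto w(x,0)_1:\ w\in B(k,F)\}.$$
The target class $\mathcal C^s$ is the unit Hölder ball of order $s>0$ on $\mathbb R^d$. Its members have partial derivatives of orders $0,\dots,\lceil s\rceil-1$ bounded by 1. Those of the top order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant 1.

**Covering numbers and the two errors.** Write $N(F,\varepsilon)$ for the covering number of $F$ in the uniform distance $d_\infty$, and put
$$\mathsf E(k)=\mathsf E_F(k)=k\log_2\bigl(2N(F,2^{-k})\bigr).$$
The two quantities to be determined are
$$\mathsf{rad}(k,n)=\sup_{x_1,\dots,x_n}\mathbb E_\sigma\sup_{h\in\mathcal H_k}\frac1n\sum_{i=1}^n\sigma_ih(x_i),\qquad
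\mathsf{bias}_s(k)=\sup_\mu\sup_{g\in\mathcal C^s}\inf_{h\in\mathcal H_k}\|h-g\|_{L^2(\mu)}.$$
Here the $\sigma_i$ are independent random signs, and $\mu$ ranges over all probability measures on $[-1,1]^d$.

**Standing assumptions.** A family of maps is *uniformly analytic* on a cube if its members extend holomorphically to a common complex neighbourhood of the cube, with a common bound.

**Assumption 1 (Analytic layers).** $F$ is a uniformly analytic family of maps $\mathcal X\to\mathcal X$.

In particular, the layers share a Lipschitz constant. Truncating Chebyshev expansions and rounding the coefficients gives
$$\log N(F,\varepsilon)\le C\log^{m+1}(2/\varepsilon)\qquad(0<\varepsilon\le1). \tag{2}$$
Thus $k\le\mathsf E(k)\le Ck^{m+2}$.

**Assumption 2 (Universality at one tolerance).** Let $\delta=10^{-6}$ and let $Q$ be either $Q_4$ or $\mathcal X$. Every orientation-preserving polynomial diffeomorphism of $\mathbb R^m$ of degree at most two that maps $Q$ into $\mathcal X$ is within $\delta$ of some word in $C^2(Q)$.

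This holds whenever the words are $C^2$-universal for orientation-preserving embeddings. It asks for no rate, and finitely many layers suffice to witness it up to a factor 2 in $\delta$.

**Assumption 3 (Nondegenerate layers).** $\inf_{f\in F}\min_{x\in Q_1}|\det Df(x)|>0$.

This keeps a layer from destroying the state on which it acts. It is used only in Appendix C.

## 3 The layerwise entropy determines both errors

**Theorem 1 (The cost and the benefit of depth).** *Let $m\ge d+12$ and $s>0$, and let $F$ satisfy Assumptions 1–3. There are positive constants $c,C,k_0$, depending on $F,m,d,s$, such that the following hold for all $k\ge k_0$ and $n\ge1$, with $k^+=\lceil k\log^Ck\rceil$.*

*(i) (Estimation.) $\mathcal H_{k^+}$ shatters $\lceil\mathsf E(k)\rceil$ points with margin $1/2$, and*
$$\mathsf{rad}(k,n)\le C\min\Bigl\{1,\sqrt{\tfrac{\mathsf E(Ck)}n}\Bigr\},\qquad
\mathsf{rad}(k^+,n)\ge c\min\Bigl\{1,\sqrt{\tfrac{\mathsf E(k)}n}\Bigr\}.$$

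*(ii) (Approximation.)*
$$\mathsf{bias}_s(k)\ge c\,\mathsf E(Ck)^{-s/d},\qquad \mathsf{bias}_s(k^+)\le C\,\mathsf E(k)^{-s/d}.$$

*(iii) (Subclasses.) The two bounds at depth $k$ need only Assumption 1. If $F$ satisfies Assumptions 1 and 2, and a nonempty $F_1\subseteq F$ satisfies Assumption 3, then the statements at depth $k^+$ hold with $\mathsf E_{F_1}$ in place of $\mathsf E$, and with constants that also depend on $F_1$.*

**Reading the theorem.** The bounds at depth $k$ follow from (1) by standard arguments. The new content is at depth $k^+$. It says that nearly all the bits counted by (1) can be made visible on a sample, set independently, and spent on any prescribed target. Up to logarithms, the only feature of $F$ that enters is its covering number at the scale $2^{-k}$.

Say that $F$ *has exponent $\gamma$* if, for every $s>0$, all large $k$ and all $n$,
$$\frac{\min\{1,\sqrt{k^\gamma/n}\}}{\log^Ck}\le\mathsf{rad}(k,n)\le C\min\{1,\sqrt{k^\gamma/n}\},\qquad
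ck^{-\gamma s/d}\le\mathsf{bias}_s(k)\le k^{-\gamma s/d}\log^Ck.$$

**Corollary 2 (Exponents).** *Let $m\ge d+12$, and consider classes satisfying Assumptions 1 and 2.*

*(a) A finite class has exponent 1.*

*(b) Suppose that $\log N(F,\varepsilon)=O(\log(1/\varepsilon))$, and that $F$ contains a nonconstant continuous path of layers whose Jacobians do not vanish on $Q_1$. Then $F$ has exponent 2.*

*(c) Every $\gamma\in[1,2]$ is the exponent of some class, and so is $\gamma=m+2$.*

## 4 How a word becomes a lookup table

Both new bounds come from one construction: a word of length $k\log^Ck$ that looks up an arbitrary table with $\mathsf E(k)$ entries (Proposition 9).

**Inexact layers can compute.** Finitely many frozen layers can run short arithmetic programs with $C^1$ error $\eta$, at a length polynomial in $\log(1/\eta)$ (Appendix A). This is an analogue of the Solovay–Kitaev theorem (Dawson and Nielsen, 2006). It is not enough to simulate bit extraction efficiently. That would need about $k$ operations at precision $2^{-k}$, each costing at least $k$ layers, which cancels the gain.

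**Errors may be much larger than the signal.** We work with $\log(1/\eta)$ polylogarithmic in $k$. The errors are then far larger than the differences of size $2^{-k}$ in which the data are stored. However, they are deterministic and have small derivatives. At each address they add an uncontrolled offset to the output, but they barely change how the output responds to a change of layer. We assign addresses to scales and cancel the offsets from coarse to fine, with later choices too small to undo earlier ones (Appendix C).

**Entropy provides the addresses.** An arbitrary class has no digits to set. Lemma 6 supplies a replacement. Any large separated set of functions has a long, fixed list of pairs (scale, evaluation point) at which values can be pushed up or down independently, one scale after another. If the list is too long to write into the program, we store it in a smaller table of the same kind.

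## 5 Balancing the two errors

In the polynomial regime of Sonoda et al. (2026), the bias is $k^{-\beta}$ and the variance is $\sqrt{k^\gamma/n}$, with $\beta$ and $\gamma$ given separately. For Hölder targets and the classes considered here, Theorem 1 forces $\beta=\gamma s/d$. Since $\mathsf E(k)\ge k$, it also excludes their bounded and logarithmic variance profiles for worst-case samples.

**Corollary 3 (Balancing depth).** *If $F$ has exponent $\gamma$, then, up to powers of $\log n$,*
$$\inf_k\bigl(\mathsf{bias}_s(k)+\mathsf{rad}(k,n)\bigr)\asymp n^{-s/(2s+d)},$$
*and this order is attained at $k^*=\lceil n^{d/(\gamma(2s+d))}\rceil$.*

For a bounded Lipschitz loss, the bias–variance decomposition of Sonoda et al. (2026, Theorem 1(i)) turns this into the same excess-risk bound for empirical risk minimization over $\mathcal H_{k^*}$, relative to $\mathcal C^s$. Richer layers reach this rate at a smaller depth, but they do not improve it.

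## 6 Using the theorem

**Example (Bounded tanh blocks).** Let $F$ consist of the maps
$$x\mapsto30\tanh\bigl(V\tanh(Wx+b)+c\bigr),$$
with a fixed width and a fixed bound on the weights. Assumption 1 holds. The maps in Assumption 2 form a totally bounded set. By $C^2$ universal approximation (Hornik, 1991), that assumption therefore holds once the width and the weight bound exceed constants depending on $m$.

Varying the output bias of a block close to $x/2$ gives the path required in Corollary 2(b). So the exponent is 2 when $m\ge d+12$. It remains 2 if we keep only finitely many suitable blocks and this single adjustable bias.

**The role of the assumptions.** Assumption 2 cannot be omitted. The maps $x/2+\theta e_1$, $\theta\in[0,1]$, have $\mathsf E(k)\asymp k^2$ but generate only affine functions.

Assumption 3 cannot be omitted either. Adding all constant maps to a finite class raises $\mathsf E(k)$ from order $k$ to order $k^2$, but adds only constant functions to $\mathcal H_k$.

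**Limitations.** We do not prove the approximation bound in the uniform norm; the network depends on $\mu$ through a small exceptional set. We have not optimized the logarithms or the twelve spare dimensions, and we do not treat nonanalytic layers. The theorem concerns exactly evaluated layers and gives no training algorithm.

## Appendix A. Words that run programs

The constants $c,C$ may change from line to line. We use the standard fact that uniformly analytic maps are approximated within $\varepsilon$ in $C^1$ by polynomials of degree $O(\log(1/\varepsilon))$ with coefficients of size $\varepsilon^{-O(1)}$.

### A.1 Gates and charts

The maps in Assumption 2 form a bounded subset of a finite-dimensional space. Hence there is a finite set of words, called *gates*, such that each of these maps is within $2\delta$ of a gate. The gates are uniformly analytic and have bounded length.

A *chart* is a map $\chi(u)=x+Ru$ with $|x|\le10\delta$ and $\|R-I\|\le10\delta$. A *move* is one of the following:

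- an affine map $M(u)=Su+c$ with $\det S>0$, $\|S\|,\|S^{-1}\|\le2$ and $|c|\le1$;
- the shear $M(u)=u+u_1^2e_2$.

**Lemma 1 (Steering).** *For every chart $\chi$ and move $M$, there are a gate $f$ and a chart $\chi'$ such that, on $Q_3$,*
$$\chi'^{-1}f\chi=M+\Xi,\qquad \Xi(0)=0,\quad D\Xi(0)=0,\quad\|D^2\Xi\|\le20\delta.$$

*Proof.* Take $f$ within $2\delta$ of $M\chi^{-1}$ in $C^2(Q_4)$. Then $\|f\chi-M\|_{C^2(Q_3)}\le3\delta$. Put
$$R'=D(f\chi)(0)\,DM(0)^{-1},\qquad x'=f\chi(0)-R'M(0).$$
Then $\|R'-I\|\le6\delta$ and $|x'|\le9\delta$, so $\chi'(u)=x'+R'u$ is a chart. By construction, $\Xi$ vanishes to first order at 0. Finally,
$$D^2\Xi=(R'^{-1}-I)D^2M+R'^{-1}D^2(f\chi-M)$$
has norm at most $20\delta$. ∎

Thus the first-order error of each gate is absorbed into the chart, and the chart stays near the identity.

We say that the state $\chi(\rho z)$ *holds $z$ in the chart $\chi$ at scale $\rho$*, and we call the coordinates of $z$ *registers*. A word $w$ leading from $(\chi,\rho)$ to $(\chi',\rho')$ has the *register map* $z\mapsto\rho'^{-1}\chi'^{-1}w\chi(\rho z)$.

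Suppose that $A_0,\dots,A_J$ are matrices such that each $A_jA_{j-1}^{-1}$ is a move. Applying Lemma 1 repeatedly gives a word $w$ of $J$ gates with
$$A_J^{-1}\chi_J^{-1}w\chi_0A_0=\tilde f_J\circ\dots\circ\tilde f_1,\qquad \tilde f_j(z)=z+A_j^{-1}\Xi_j(A_{j-1}z). \tag{3}$$

**Lemma 2 (Zooming).** *From any chart, $J$ gates change the scale from $1$ to $2^{-J}$, or from $2^{-J}$ to $1$. The register map is within $400\delta$ of the identity in $C^1(Q_{5/2})$. These register maps are uniformly analytic on $Q_{5/2}$, over all $J$ and all charts.*

*Proof.* Use (3) with $A_j=\rho_jI$, where the $\rho_j\le1$ are consecutive powers of two. On $Q_3$ we have $\|\tilde f_j-\mathrm{id}\|_{C^1}\le180\delta\rho_{j-1}$, and $\sum_j\rho_j\le2$. This gives the $C^1$ bound.

On a fixed convex complex neighbourhood of $Q_3$ we have $\|D\tilde f_j-I\|\le C\rho_{j-1}$. The product of the Lipschitz constants is therefore bounded. So complex points sufficiently close to $Q_{5/2}$ remain in this neighbourhood at every step. ∎

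A *reset* at scale $\rho$ zooms out to scale 1, replaces the current chart by the identity, and zooms back in by one fixed word. It always ends in the same chart. Its register map depends on the initial chart, is uniformly analytic on $Q_2$, and is within $1/100$ of the identity in $C^1(Q_2)$.

Write $S_\tau(z)=z+\tau z_1^2e_2$. Part (b) below uses an anisotropic rescaling, of the kind that produces Hénon-like maps in dynamics (see Turaev, 2003).

**Lemma 3 (Affine maps and shears).** *Let $P\ge2$, let $t=2^{-J}$ be smaller than a suitable fixed power of $1/P$, and put $\rho=t^3$. From any chart, $O(J)$ gates give a register map at scale $\rho$ that is within $P^C\sqrt t$ in $C^1(Q_P)$ of*

*(a) any prescribed map $Lz+c$ with $\det L\ge0$ and entries of size at most $P$;*

*(b) $S_\tau$, for some $\tau$ with $|\tau-1|\le1/2$.*

*Proof.* (a) Write $L=O_1DO_2$ with $O_i\in SO(m)$ and $D$ diagonal and nonnegative. Raise the diagonal entries of $D$ that are below $t$ to $t$, obtaining $D'$. Put $L'=O_1D'O_2$, so that $\|L-L'\|\le Ct$.

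Each $O_i$ is a product of boundedly many moves, and $D'^{1/J}$ is a move. This gives a path $L_j$ from $I$ to $L'$ with $O(J)$ steps, $\|L_j\|\le CP$ and $\|L_j^{-1}\|\le C/t$. With $A_j=\rho L_j$, each map in (3) is within $Ct^2P^4$ of the identity in $C^1(Q_{2P})$. The register map is therefore within $CJt^2P^5$ of $L'$. Finish with the move $u\mapsto u+\rho c$, whose error is $O(\rho P^4)$.

(b) Take $A_j=\rho\operatorname{diag}(\mu_j,\mu_j^{-1},1,\dots,1)$. Let $\mu_j$ double from 1 to $1/t$, apply the shear move, and then let $\mu_j$ halve back to 1. At the top, $A_j=\operatorname{diag}(t^2,t^4,t^3,\dots,t^3)$, which commutes with $S_1$.

Expand $A_j^{-1}\Xi_j(A_{j-1}z)$, and put $\mu=\max(\mu_{j-1},\mu_j)$.

- The coefficient of $z_1^2e_2$ has size at most $10\delta t^3\mu^3$.
- Every other quadratic coefficient is $O(t^3\mu^2)=O(t)$.
- The Taylor remainder and its derivative carry a factor $O(t^6\mu^4)=O(t^2)$.

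So step $j$ is $S_{\tau_j}$ plus an error of $C^1$ norm at most $CtR^3$ on $Q_R$, for $1\le R\le1/t$. By the geometric decay of the first coefficient, the partial sums $T_j=\tau_1+\dots+\tau_j$ are bounded by 2, and the total is within $40\delta$ of 1.

Compose step $j$ with $S_{T_{j-1}}$ on the right and $S_{-T_j}$ on the left. The result is within $P^Ct$ of the identity in $C^1(Q_{2P})$. Composing these $2J+1$ maps proves (b). ∎

### A.2 Routines

An *instruction* is either an affine map of $\mathbb R^m$ with nonnegative determinant, or an update
$$z_i\gets z_i+\alpha\,h(\alpha'z_j+\alpha''),\qquad i\ne j,$$
where $h(t)$ is $t^2$, $\cos t$, or $\operatorname{sq}(t)=\lfloor t\rfloor\bmod2$. Erasing a register is an affine instruction.

A *routine of size $q$* is a sequence of at most $q$ instructions with coefficients of size at most $2^q$. It is *valid at $z$* if, along its run from $z$, all registers have size at most $2^q$ and all arguments of $\operatorname{sq}$ are at distance at least $2^{-q}$ from $\mathbb Z$.

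**Proposition 4 (Compilation).** *For every $q\ge2$ there are a scale $\rho\in[2^{-q^C},2^{-q}]$ and a chart $\chi_*$ with the following properties. Let $\chi$ be a chart and $\Pi$ a routine of size $q$.*

*(a) Some word of length at most $q^C$, starting from $\chi$, has a register map at scale $\rho$ whose value and derivative are within $2^{-q}$ of those of $\Pi$ at every valid point.*

*(b) There is such a word ending in $\chi_*$, if agreement is required only at valid points with $\Pi(z)\in[-\frac32,\frac32]^3\times\{0\}$.*

*Proof.* We first record a chain estimate. Suppose that $T$ maps have first and second derivatives bounded by $P\ge2$ within distance $1/P$ of a trajectory. Perturb each of them there by at most $\eta\le(2P)^{-3T}$ in $C^1$. Positions then change by at most $(2P)^T\eta$, and each factor in the chain rule by at most $(2P)^{T+1}\eta$. So the value and derivative of the composition change by at most $(2P)^{3T}\eta$.

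Consequently, when $T$ and $\log P$ are polynomial in $q$, it suffices to implement each factor within $2^{-q'}$, where $q'$ is a fixed power of $q$. We make boundedly many such reductions, writing $q$ again for $q'$, until only the maps of Lemma 3 and resets remain. The number $J$ in Lemma 3 can then be fixed in advance as a power of the original $q$.

*Step 1: squares.* Up to affine instructions, we need $S_\theta$ for a prescribed $|\theta|\le2^{3q}$. Conjugate Lemma 3(b) by the linear map that multiplies $z_2$ by $\theta$ and $z_3$ by the sign of $\theta$. This gives $S_{\theta\tau}$. The missing coefficient is $\theta(1-\tau)$, which is at most half as large. Repeat with the missing coefficient until it is below $2^{-4q}$. This takes $O(q)$ rounds, all with coefficients of size $2^{O(q)}$.

*Step 2: cosines and square waves.* Start from $1-(2^{-l}t)^2/2$ and apply $u\mapsto2u^2-1$ a total of $l$ times. The result is
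$$\cos\bigl(2^{l+1}\arcsin(2^{-l-1}t)\bigr),$$
whose value and derivative differ from those of $\cos t$ by $O(4^{-l}(1+|t|)^3)$.

For $\operatorname{sq}$ we use the amplifier of Valiant (1984). The second iterate of $u\mapsto1-u^2$ is increasing on $[0,1]$. Its fixed points there are 0 and 1, where its derivative vanishes, and the repelling point $u_0=(\sqrt5-1)/2$. Start it from $u_0-\frac13\sin\pi t$, with the sine approximated as above. At valid $t$, after $O(q)$ iterations, it gives $\operatorname{sq}(t)$ to any required accuracy $2^{-O(q)}$ in value and derivative.

In both cases the update is approximated by $p_T\circ\dots\circ p_1(z_j)$, where $T=O(q)$ and each $p_l$ has degree at most two. All coefficients and intermediate values have size $2^{O(q)}$.

Take two registers $u,v$ other than $i,j$, with arbitrary contents. Let $\Pi_\theta$ be $u\gets z_j+\theta u$, followed by
$$(u,v)\gets(p_l(u)-\theta v,\ u),\qquad l=1,\dots,T.$$
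For $\theta>0$, both $\Pi_\theta$ and its inverse consist of affine instructions and squares. For $\theta=0$, the final value of $u$ is the desired update. By the chain estimate, the same holds to the required $C^1$ accuracy for $\theta=2^{-q^C}$.

Now run $\Pi_\theta$, add $u$ to $z_i$, and run $\Pi_\theta^{-1}$. This restores $u$ and $v$, as in the uncomputation of Bennett (1973). Part (a) follows.

*Step 3: a bit that does not affect the chart.* From a given chart, we construct two words, indexed by $\beta\in\{0,1\}$, that end in the same chart and implement
$$z\mapsto(z_1,\dots,z_6,\beta,0,\dots,0).$$
Put $\theta=2^{-4q}$. Word $\beta$ first implements
$$z\mapsto\beta e_{13}+\theta\sum_{i\le6}z_ie_{6\beta+i},$$
and then performs a reset, with register map $\Psi_\beta$. Both words are now in the same chart.

The vectors
$$D\Psi_\beta(\beta e_{13})e_{6\beta+i}\ \ (\beta\in\{0,1\},\ i\le6),\qquad \Psi_1(e_{13})-\Psi_0(0),\qquad e_{14},\dots,e_m$$
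are the columns of a matrix within $1/25$ of the identity. Take the affine map that sends $\Psi_0(0)$ to 0 and whose linear part sends these vectors to $e_i/\theta$, $e_7$ and 0, respectively. It is singular and has coefficients $O(1/\theta)$. Implement it by the same word in both cases. By Taylor's formula, the composition is the required map up to $O(\theta2^{2q})$ in $C^1(Q_{2^q})$.

*Step 4: returning to a fixed chart.* After $\Pi$, the registers hold $(y,0)$ with $y\in\mathbb R^3$. Append a stage that evaluates a polynomial map $p:\mathbb R^3\to\mathbb R^3$. Its degree and the number of binary digits in its coefficients are fixed at $q^{O(1)}$, but the digits themselves are left open.

For each output coordinate, monomial $y^\alpha$, sign and binary position $l$, this stage does three things. It writes a bit by Step 3, multiplies it by $\pm2^ly^\alpha$ using register 8, and adds the result to one of registers 4–6. Products are computed as differences of squares. The stage ends by moving $p(y)$ to registers 1–3 and erasing the others.

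Next perform a reset, with register map $\Psi$, and erase registers $4,\dots,m$ by one fixed word. The final chart $\chi_*$ depends only on $\rho$.

By Step 3, $\Psi$ does not depend on the open digits. Let $\bar\Psi(y)$ be the first three coordinates of $\Psi(y,0)$. This map is within $1/100$ of the identity in $C^1$, so its inverse is defined and uniformly analytic on $[-1.9,1.9]^3$. Choose the digits so that $p$ approximates $\bar\Psi^{-1}$ in $C^1$ to the required accuracy. The appended stages then act as the identity on $y$, up to that accuracy. This proves (b). ∎

**Lemma 5 (Digital computation).** *A Boolean circuit of size $T$ acting on the binary digits of integers is computed by a routine of size $T^{O(1)}$ with two work registers. The routine is valid, and its result is exact, whenever its inputs are within $1/4$ of those integers.*

*Proof.* If $|z-a|\le1/4$, digit $i$ of $a$ is $\operatorname{bit}_i(z)=\operatorname{sq}(2^{-i}(z+\frac12))$. Keep the values of all wires as the digits of one register $u$. For a NAND gate, set $v=\operatorname{bit}_i(u)+\operatorname{bit}_j(u)$, add $2^l(1-\operatorname{bit}_1(v))$ to $u$, and erase $v$. Inputs and outputs are copied digit by digit. ∎

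## Appendix B. Shattering scale by scale

Let $Z$ be a finite set, and give $\mathbb R^Z$ the maximum norm. We use two published results.

**Metric Ramsey theorem** (Bartal et al., 2005; Mendel and Naor, 2007). There is an absolute constant $C_0\ge1$ such that every finite metric space $(A,d)$ has a subset of size at least $|A|^{1/2}$ carrying an ultrametric $\varrho$ with $d\le\varrho\le C_0d$.

**Scale-sensitive Sauer lemma** (Alon et al., 1997). For every $\beta\in(0,1)$ there are $\kappa,c\in(0,1)$ with the following property. If $A\subset\mathbb R^Z$ is nonempty, $\beta$-separated and of diameter at most 1, then it shatters with margin $2\kappa$ a set $Z'\subseteq Z$ with
$$|Z'|\ge \frac{c\log_2|A|}{\log_2^2(2|Z|)}.$$
That is, there are thresholds $\theta_y$ such that, for every $\sigma\in\{\pm1\}^{Z'}$, some $u\in A$ has $\sigma_y(u(y)-\theta_y)\ge2\kappa$ on $Z'$.

Fix $\kappa$ and $c$ for $\beta=1/(2C_0)$. For a pair $(\ell,y)\in\mathbb N\times Z$, call $\ell$ its *level*.

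A set $I$ of such pairs is *shattered by levels* by $A$ if there are $u_\sigma\in A$, indexed by $\sigma\in\{\pm1\}^I$, with the following two properties. For every level $\ell$ occurring in $I$, and every fixed choice of the signs at smaller levels:

- **(S1)** the corresponding $u_\sigma$ have mutual distances at most $2^{-\ell}$;
- **(S2)** there are thresholds $\theta_y$ such that these $u_\sigma$ satisfy $\sigma_{\ell,y}(u_\sigma(y)-\theta_y)\ge\kappa2^{-\ell}$ for all $(\ell,y)\in I$.

By (S1), the expression in (S2) is also at most $2^{-\ell}$. Subsets of $I$ inherit both properties, by fixing the other signs. The thresholds may depend on the earlier signs, but the list $I$ does not.

**Lemma 6.** *Let $A\subset\mathbb R^Z$ be finite and nonempty, with all nonzero distances in $[2^{-K},1/C_0]$, where $K\ge2$ is an integer. Let $L$ be an integer with $2^{-L}\le\kappa$. Then $A$ shatters by levels a set $I$ whose levels lie in $\{0,\dots,K\}$ and are congruent modulo $L$, and*
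$$|I|\ge\frac{\log|A|}{CL\log^3(K|Z|)}.$$

*Proof.* We count shattered sets, in the manner of Pajor (1985). Pass to the subset $A'$ given by the metric Ramsey theorem. Call its closed $\varrho$-balls of radius $2^{-\ell}$ the *clusters of level $\ell$*. They form nested partitions, from $A'$ at level 0 to singletons at level $K+1$. A cluster of level $\ell$ has diameter at most $2^{-\ell}$, and its children are at mutual distance at least $\beta2^{-\ell}$.

For a cluster $V$ of level $\ell$ and a residue $r$ modulo $L$, let $\mathcal I_r(V)$ be the family of sets shattered by levels by $V$ whose levels lie in $[\ell,K]$ and are congruent to $r$. This family contains $\emptyset$. Put $N_r(V)=|\mathcal I_r(V)|$ and $\alpha=c/\log_2^2(2|Z|)$. We show by induction that
$$\prod_rN_r(V)^{1/\alpha}\ge|V|. \tag{4}$$
This is clear for singletons. For every residue $r$ and every child $W$ of $V$, we have $N_r(V)\ge N_r(W)$.

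Now let $r\equiv\ell$. Fix a set $I'$, and suppose that it belongs to $\mathcal I_r(W)$ for exactly $n(I')\ge1$ children $W$. In each such child, choose a family witnessing this. The family has diameter at most $2^{-\ell-L}$, by (S1) or because it is a singleton. Choose one representative from each family.

After rescaling by $2^\ell$, the Sauer lemma applies to the representatives. They shatter, with margin $2\kappa2^{-\ell}$, a set $Z'$ with $2^{|Z'|}\ge n(I')^\alpha$. Replacing each representative by its family costs at most $\kappa2^{-\ell}$ of the margin. Hence
$$(\{\ell\}\times Z'')\cup I'\in\mathcal I_r(V)\qquad\text{for every }Z''\subseteq Z'.$$
These sets are distinct for distinct pairs $(Z'',I')$. The triangle inequality for the $1/\alpha$-norm, over the children, therefore gives
$$N_r(V)\ge\sum_{I'}n(I')^\alpha=\sum_{I'}\bigl\|(\mathbf 1_{I'\in\mathcal I_r(W)})_W\bigr\|_{1/\alpha}\ge\Bigl(\sum_WN_r(W)^{1/\alpha}\Bigr)^\alpha.$$
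Raise this to the power $1/\alpha$ and multiply by the factors for the other residues. The left side of (4) is then at least $\sum_W\prod_rN_r(W)^{1/\alpha}\ge\sum_W|W|=|V|$.

By (4), some residue has $N_r(A')\ge|A|^{\alpha/(2L)}$. There are at most $((K+1)|Z|+1)^v$ sets of size at most $v$. So the largest member of $\mathcal I_r(A')$ has the stated size. ∎

## Appendix C. The memory

Let $F_1$ be as in Theorem 1(iii), and let $k$ be large. Put
$$b=\lceil\log_2k\rceil^2,\qquad G=2^{10b}.$$
Any fixed power of $k$ is eventually less than $2^{b/10}$.

Every routine in Appendices C and D consists of arithmetic on $O(b)$-bit integers, done by Lemma 5, and boundedly many other instructions with coefficients $2^{O(b)}$. All of them fit in $d+12$ registers, apart from the spreading routine below, which is designed to fill all $m$. Fix $q\ge100b$, a fixed power of $b$ that bounds their sizes. Put $\eta=2^{-q}$, and take $\rho$ and $\chi_*$ from Proposition 4.

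A *module* is a word from $\chi_*$ to $\chi_*$ given by Proposition 4(b). Its length is at most $b^C$, and modules can be concatenated freely. For integers $0\le a,p<2^b$, write
$$[a,p]=(2^{-b}a,\,2^{-b}p,\,0,\dots,0).$$
A module computing a Boolean function takes any state within $\eta$ of $[a,p]$ to within $\eta$ of the exact result. So errors do not accumulate in digital computations.

### C.1 Exposing the registers to a layer

Let $Y$ be the set of points of $(0,1)^m$ whose coordinates are multiples of $2^{-6\lceil\log_2k\rceil}$. An *address* is a triple $a=(\nu,\ell,y)$ with $1\le\nu\le k$, $0\le\ell\le k^2$ and $y\in Y$. Concatenating the digits, we also regard $a$ as an integer with $O(\log k)$ bits.

The *spreading routine* reads $a$ from $z_1\approx2^{-b}a$ and returns
$$y+(a/G,\,z_2,\,z_3,\,0,\dots,0).$$
It first writes $y_1+a/G$ into register 1 and erases its work registers. The lowest $b$ digits of the integer $Gz_1$ are then those of $a$. It adds $y_2,\dots,y_m$ to the other registers digit by digit, using $\operatorname{sq}$ instructions, which need no free register. Let $w_0$ be the word given by Proposition 4(a) for this routine, leading from $\chi_*$ to some chart $\chi_1$.

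A maximal $2^{-k}$-separated subset of $F_1$ has at least $N(F_1,2^{-k})$ elements. By (2) and the pigeonhole principle, it has a nonempty subset $A$ of diameter at most $\rho\eta^3$ with
$$\log_2|A|\ge\log_2N(F_1,2^{-k})-b^C. \tag{5}$$

Fix $f_*\in A$. Let $v_1$ be a gate close to $x/30$ on $\mathcal X$, and let $v_2$ be a gate close to the translation by $-v_1f_*\chi_1(0)$ on $Q_4$. Then $v=v_2v_1$ is bi-Lipschitz with absolute constants, and $\chi_2(u)=vf_*\chi_1(0)+u$ is a chart. By Assumption 3, the matrix $T=D(vf_*\chi_1)(0)$ satisfies $\|T\|,\|T^{-1}\|\le C$.

For $f\in A$, the register map of $vf$ from $\chi_1$ to $\chi_2$ is
$$z\mapsto T\bigl(z+\zeta(z)+u_f(z)/G\bigr),\qquad u_f(z)=G\rho^{-1}T^{-1}(vf-vf_*)(\chi_1(\rho z)). \tag{6}$$
Here $\zeta$ does not depend on $f$, and $\|\zeta\|_{C^1(Q_2)}\le C\rho\le C\eta$. On $Q_3$ we have $|u_f|\le CG\eta^3$ and $\|D^2u_f\|\le CG\rho$. Difference quotients with step $\eta$ therefore give $\|u_f\|_{C^1(Q_2)}\le\eta$.

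Put $\Delta(f,f')=\max_Y|u_f-u_{f'}|$.

**Lemma 7.** *There is an integer $K\le kb^C$ such that all distinct $f,f'\in A$ satisfy*
$$\Delta(f,f')\ge2^{-K},\qquad\|u_f-u_{f'}\|_{C^1([0,1]^m)}\le k^5\Delta(f,f').$$

*Proof.* Choose $x_1\in\mathcal X$ and a component of $f-f'$ of size at least $2^{-k}$ at $x_1$. Let $x_0$ be the centre of $\chi_1(\rho[0,1]^m)$, and let $h(t)$ be this component at $x_0+t(x_1-x_0)$. The function $h$ is holomorphic, and bounded by a constant $M\ge1$, on the $r_0$-neighbourhood of $[0,1]$, for a fixed $r_0>0$.

Real values $|t|\le\rho/100$ correspond to points of $\chi_1(\rho[0,1]^m)$. Let $M\epsilon$ be the maximum of $|h|$ on this interval. We propagate this bound in three steps.

1. The two-constants theorem, in the disc of radius $\rho/50$ slit along the interval, gives $|h|\le M\epsilon^c$ for complex $|t|\le\rho/100$.
2. The three-circles theorem gives $|h|\le M\epsilon^{c/\log(1/\rho)}$ for $|t|\le r_0/2$.
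3. The two-constants theorem in the fixed neighbourhood gives a bound of the same form at $t=1$.

Since $|h(1)|\ge2^{-k}$, it follows that $\epsilon\ge2^{-Ck\log(1/\rho)}$. As $v$ is bi-Lipschitz, the maximum of $|u_f-u_{f'}|$ on $[0,1]^m$ is at least $2^{-kb^C}$.

The function $u_f-u_{f'}$ is holomorphic and bounded by $CG/\rho$ on a polydisc of radius $c/\rho$. Its Taylor polynomial of degree $k^2$ thus approximates it within $2^{-k^2}$ in $C^1([0,1]^m)$. This error is negligible compared with the lower bound just proved.

By Markov's inequality, the derivative of this polynomial is at most $2mk^4$ times its maximum on the cube. The mesh of $Y$ is at most $k^{-6}$, so that maximum is at most twice the maximum on $Y$. Both claims follow. ∎

Apply Lemma 6 to the functions $u_f$, with $Z=Y\times\{1,\dots,m\}$ and $L=3b$. Keep only the most frequent component $j$. We obtain a set $I$ of pairs $(\ell,y)$ and layers $f_\sigma\in A$ such that (S1) holds for the distance $\Delta$ and (S2) holds for the values $u_{f_\sigma}(y)_j$. Moreover,
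$$|I|\ge b^{-C}\log_2|A|. \tag{7}$$

### C.2 Writing a table into the layers

**Proposition 8.** *Assign an integer $0\le c(a)<2^{b-1}$ to every address $a=(\nu,\ell,y)$ with $(\ell,y)\in I$. There is a word of length at most $kb^C$, from $\chi_*$ to $\chi_*$, with the following property. For all these $a$ and all $0\le p<2^{b-1}$, it takes every state within $\eta$ of $[a,p]$ to within $\eta$ of $[a,p+c(a)]$.*

*Proof.* Choose $\iota\in\{2,3\}\setminus\{j\}$. Put $\omega_r=\pi(1+\kappa)^{-r}$, and choose $r_*=O(b)$ with $\omega_{r_*}\le2^{-3b}$.

*Step 1: the word.* Each module below rounds the address in register 1 and erases the registers that it does not use. The word has six stages.

1. Put $\phi=2^{-2b}p$ in register $\iota$.
2. For $t=1,\dots,K$, halve $\phi$ if $t\le\ell$.
3. For every pair $e=(\nu',r)$ with $1\le\nu'\le k$ and $1\le r\le r_*$, perform an *exposure* to a layer $f_e\in A$, to be chosen later.
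4. Replace $\phi$ by $w=e^{i\phi}$, stored in registers 2 and 3.
5. For $t=1,\dots,K$, replace $w$ by $w(3-|w|^2)/2$, and then square it if $t\le\ell$.
6. Return $[a,p']$, where $p'$ is the integer nearest to $2^{2b}\operatorname{Im}w$.

An exposure consists of a module that only rounds and erases, then $w_0$, then $vf_e$, and finally a readout word from $\chi_2$ to $\chi_*$.

The readout routine receives $Tz'$. Its first instruction keeps $z'_1,z'_\iota,z'_j$ and erases everything else. It recovers $a$ by rounding $Gz'_1$, restores $2^{-b}a$ to register 1, and sets
$$\phi\gets(z'_\iota-y_\iota)+\omega\,G\,\bigl(z'-y-(a/G)e_1\bigr)_j,\qquad \omega=\omega_r\mathbf 1_{\nu=\n'}\Big|_{\n'=\nu'} \tag{8}$$
that is, $\omega=\omega_r$ if $\nu=\nu'$ and $\omega=0$ otherwise. It is implemented by Proposition 4(b). The whole word has length at most $kb^C$, and nothing in it except the layers $f_e$ depends on the table.

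*Step 2: dependence on the state.* Fix an address $a$, and use coordinates $\xi=(\phi,\mathbf n)$ on the registers. Before stage 4, $\mathbf n$ lists $z_1-2^{-b}a$ and the unused registers. After stage 4, $\phi\in\mathbb R$ is a lift of $\arg w$, and $\mathbf n$ also contains $|w|-1$. We work on the convex domain $|\mathbf n|\le2^{-9b}$, with the further restriction $|\phi|\le2^{-b}$ before stage 4.

Count each exposure as one step. On this domain, every step of stages 2–5 has the form
$$\xi\mapsto(\lambda\phi,0)+\Omega(\xi),\qquad \lambda\in\{\tfrac12,1,2\},\quad|\Omega|\le2^{-17b},\quad\operatorname{Lip}\Omega\le2^{-8b}. \tag{9}$$
For stages 2 and 4, this is Proposition 4. In stage 5 there is also the radial error of the routine, which is $O(|\mathbf n|^2)$ with derivative $O(|\mathbf n|)$.

In an exposure, the registers after $w_0$ are
$$z(\xi)=y+(a/G)e_1+\phi e_\iota+O(\eta),$$
with the error measured in $C^1$. Since $j\ne\iota$, equations (6) and (8) show that the exposure is $(\phi,0)+O(G\eta)$ in $C^1$. This proves (9).

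There are at most $k^2$ steps. Hence trajectories coming from stage 1, and the trajectory starting at $\xi=0$, stay in the domain.

Suppose that two trajectories are at $\xi$ and $\xi'$ at some time and then undergo the same steps. Let $\Lambda$ be the product of the remaining multipliers $\lambda$. Their final angles differ by
$$\Lambda\bigl(\phi-\phi'+O(2^{-7b}|\xi-\xi'|)\bigr). \tag{10}$$
To see this, divide their difference by the running product of the multipliers. By (9), each step projects this normalized difference onto its $\phi$-coordinate, with an error of at most $2^{1-8b}$ times its norm. Over $k^2$ steps the norm at most doubles, and the errors add up to the bound in (10).

*Step 3: dependence on the layers.* Let $\Phi_a(\mathbf f)$ be the final angle of the trajectory that enters stage 2 at $\xi=0$, where $\mathbf f=(f_e)_e$. During stage 3 this trajectory has $|\phi|\le2^{-16b}$. Thus $|z(\xi)-y|\le2^{1-9b}$, and in particular $z(\xi)\in[0,1]^m$.

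Replace the layer $f'$ in one exposure by $f$. By (6), $z'$ changes by $(u_f-u_{f'})(z(\xi))/G$. Near these points, the readout is the affine map (8) plus an $O(\eta)$-Lipschitz error. By Lemma 7, the output of the exposure therefore changes by
$$\bigl(\omega\,(u_f-u_{f'})(y)_j,\ 0\bigr)+O\bigl(2^{-8b}\Delta(f,f')\bigr).$$
The product of the later multipliers is $2^\ell$. Replacing the layers one at a time and using (10), we obtain
$$\Phi_a(\mathbf f)-\Phi_a(\mathbf f')=2^\ell\sum_{r=1}^{r_*}\omega_r\bigl(u_{f_{\nu,r}}-u_{f'_{\nu,r}}\bigr)(y)_j+O\Bigl(2^{\ell-6b}\max_e\Delta(f_e,f'_e)\Bigr). \tag{11}$$
The error in (11) is proportional to the change in the layers, however small that change is.

*Step 4: choosing the layers.* Give each exposure $e$ its own sign vector $\sigma^e\in\{\pm1\}^I$, initially all positive, and let $f_e=f_{\sigma^e}$. Process the levels of $I$ in increasing order. At level $\ell$, change only the signs of that level.

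By (S1), this moves each layer by at most $2^{-\ell}$ in the distance $\Delta$. Let $\theta_{e,y}$ be the thresholds in (S2), which are determined by the signs already fixed. For an address $a=(\nu,\ell,y)$, equation (11) becomes
$$\Phi_a=\Phi_a^0+\sum_r\omega_rv_r+O(2^{-6b}),\qquad v_r=2^\ell\bigl(u_{f_{\nu,r}}(y)_j-\theta_{(\nu,r),y}\bigr).$$
The number $\Phi_a^0$ does not depend on the new signs. We have $\kappa\le|v_r|\le1$, and the sign of $v_r$ is $\sigma^{(\nu,r)}_{\ell,y}$.

We use sign feedback, as in the robust encoders of Daubechies et al. (2006). Choose $\epsilon_0\in[-\pi,\pi]$ congruent to $2^{-2b}c(a)-\Phi_a^0$ modulo $2\pi$. For $r=1,\dots,r_*$, give $v_r$ the sign of $\epsilon_{r-1}$, and put $\epsilon_r=\epsilon_{r-1}-\omega_rv_r$. By induction,
$$|\epsilon_r|\le\max\{\omega_{r-1}-\kappa\omega_r,\ \omega_r\}=\omega_r.$$
Different addresses use different signs. So round $r$ can be carried out simultaneously for all addresses of level $\ell$, after which all their values $v_r$ are determined.

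At the end of this level,
$$\Phi_a\equiv2^{-2b}c(a)+O(2^{-3b})\pmod{2\pi}. \tag{12}$$
The next level is at least $\ell+3b$. By (S1), all later changes together move each layer by at most $2^{-\ell-3b}$. Since $\sum_r\omega_r\le C$, equation (11) shows that (12) remains true. It therefore holds for all addresses once every level has been processed.

*Step 5: the output.* An actual input enters stage 2 at $(2^{-2b}p,0)+O(\eta)$. The product of all the multipliers is $2^{-\ell}2^\ell=1$. By (10) and (12), the final angle is
$$2^{-2b}(p+c(a))+O(2^{-3b})\pmod{2\pi}.$$
The main term is less than $2^{-b}$, so taking the sine changes it by $O(2^{-3b})$. Hence $2^{2b}\operatorname{Im}w=p+c(a)+O(2^{-b})$, and stage 6 returns the correct integer. ∎

### C.3 Addressing the table

Regard $p$ as a bounded number of fields, each of $O(\log k)$ bits. They fit below $2^{b-1}$ for large $k$. A *lookup* is a word from $\chi_*$ to $\chi_*$ that reads an index from one field, writes the corresponding table entry into an empty field, and preserves the other fields. Inputs and outputs are understood up to $\eta$.

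**Proposition 9 (Lookup).** *Every table of at most $\lceil\mathsf E_{F_1}(k)\rceil$ entries, each of $O(\log k)$ bits, has a lookup of length at most $kb^C$.*

*Proof.* A table of at most $k$ entries needs one module per entry. Module $i$ writes entry $i$ if the index equals $i$.

Suppose that all tables of size $D\le|I|$ have lookups of length $\Lambda$, and consider a table of size $kD$. Split its index as $(\nu,i)$ with $i\le D$. First look up the $i$-th element $(\ell,y)$ of $I$, which has $O(\log k)$ bits. Then form the address $(\nu,\ell,y)$ in register 1 and apply Proposition 8, with the entries shifted to the desired field. Clear the auxiliary fields. The total length is at most $\Lambda+kb^C$.

Since $|I|\le k^C$, boundedly many such steps reach the size $D_*=k\max\{1,|I|\}$, and they use boundedly many fields. By (5) and (7), $\lceil\mathsf E_{F_1}(k)\rceil\le b^CD_*$. Split the given table into $b^C$ tables of size at most $D_*$, consult each of them, and keep the relevant answer. ∎

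## Appendix D. Proofs of Theorem 1 and the corollaries

**Bounds at depth $k$.** By (1),
$$\log_2N(B(k,F),\varepsilon)\le\mathsf E(Ck)\qquad(\varepsilon\ge2^{-k}). \tag{13}$$
For smaller $\varepsilon$, (1) and (2) give the bound $Ck\log^{m+1}(1/\varepsilon)$. This range contributes $O(1)$ to Dudley's entropy integral. Hence $\mathsf{rad}(k,n)\le C\sqrt{\mathsf E(Ck)/n}$. Trivially, $\mathsf{rad}(k,n)\le30$.

Let $\mu$ be uniform. For small $\varepsilon$, the standard construction from disjoint bumps gives $2^{c\varepsilon^{-d/s}}$ elements of $\mathcal C^s$ at mutual $L^2(\mu)$ distances greater than $4\varepsilon$. If $\mathsf{bias}_s(k)<\varepsilon$, their approximants are more than $2\varepsilon$ apart. This contradicts (13) when $\varepsilon$ is a small enough multiple of $\mathsf E(Ck)^{-s/d}$. By (2), this value of $\varepsilon$ exceeds $2^{-k}$ for large $k$.

**Input and output.** For the statements at depth $k^+$, write $\mathsf E=\mathsf E_{F_1}(k)$ and use the parameters of Appendix C.

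Every network starts with a fixed zoom from the identity chart at scale 1 to the scale $\rho$. Let $\pi_0(x)$ be the first $d$ registers produced from the input $(x,0)$. Every network ends with a fixed zoom from $(\chi_*,\rho)$ to scale 1. Let $\psi(y)$ be the output when the registers before this zoom hold $ye_1$.

By Lemma 2, $\pi_0$ and $\psi$ are uniformly analytic on $[-2,2]^d$ and $[-2,2]$, respectively, and within $1/100$ of the identity in $C^1$. Their inverses are defined on the cubes of radius $3/2$, with derivatives of each order bounded independently of $k$.

**Estimation at depth $k^+$.** Put $D=\lceil\mathsf E\rceil$. For $0\le i<D$, choose the input $x_i$ with $\pi_0(x_i)=(i/(2D),0,\dots,0)$. A routine recovers $i$ by rounding, and Proposition 9 looks up a prescribed sign $\sigma_i$. A last module writes $\sigma_ie_1$. The output is within $1/10$ of $\sigma_i$, and the length is at most $kb^C$. This proves the shattering claim.

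Take $D'=\min\{D,n\}$ of these points, and form a sample of size $n$ in which each occurs at least $\lfloor n/D'\rfloor$ times. At each point, choose the sign of the sum of its Rademacher variables. Khintchine's inequality gives
$$\mathsf{rad}(k^+,n)\ge\frac{D'}{2n}\sqrt{\frac{\lfloor n/D'\rfloor}2}\ge\frac14\sqrt{\frac{D'}n}.$$

**Approximation at depth $k^+$.** Fix $g\in\mathcal C^s$ and $\mu$. The function $\tilde g=\psi^{-1}\circ g\circ\pi_0^{-1}$ has bounded Hölder norm of order $s$ on $[-\frac32,\frac32]^d$, and $|\tilde g|\le1.01$.

Divide this cube into $M^d$ equal cells, where $M=\lfloor\mathsf E^{1/d}\rfloor$. On each cell, the Taylor polynomial of degree $\lceil s\rceil-1$ approximates $\tilde g$ within $CM^{-s}$. Since $M\le k^C$, the same bound holds after the coefficients and the argument are rounded to $O(\log k)$ bits. Store the coefficients in a table with $M^d\le\mathsf E$ entries.

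The first routine uses $\operatorname{sq}$ to compute the digits of
$$\bigl\lfloor2^l(\pi_0(x)_i+2)+\theta\bigr\rfloor,\qquad i=1,\dots,d,$$
where $l=O(\log k)$ is the required precision and $\theta\in[0,1]$. It is valid unless one of the $d$ arguments is within $2^{-b}$ of an integer. By averaging over $\theta$, we can choose $\theta$ so that this exceptional set has $\mu$-measure at most $2d\,2^{-b}$.

For every other input, a module finds the cell, Proposition 9 looks up its coefficients, and a module evaluates the polynomial into register 1. After the final zoom, the error is at most $CM^{-s}$. On the exceptional set the error is at most 31, because the state stays in $\mathcal X$. The $L^2(\mu)$ error is therefore at most
$$CM^{-s}+31\sqrt{2d\,2^{-b}}\le C\,\mathsf E^{-s/d}.$$
The length is at most $kb^C$. This proves Theorem 1. ∎

**Proof of Corollary 2.** By Theorem 1(iii), $F$ has exponent $\gamma$ if $\mathsf E_F(k)=O(k^\gamma)$ and some subclass satisfying Assumption 3 has $\mathsf E_{F_1}(k)\ge ck^\gamma$.

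(a) Let $F_1$ consist of the first layer of a gate close to $x/2$. Its Jacobian does not vanish on $Q_1$, by the chain rule.

(b) Let $F_1$ be the path. By uniform analyticity it is compact in $C^1$, so it satisfies Assumption 3. A connected set of positive diameter has $N(F_1,\varepsilon)\ge c/\varepsilon$.

(c) Start from a finite class satisfying Assumptions 1 and 2, as in the example of Section 6. For $1<\gamma\le2$, add the maps $x/2+\theta e_1$ with
$$\theta=\sum_{i\ge1}\beta_i3^{-\lceil i^{1/(\gamma-1)}\rceil},\qquad\beta_i\in\{0,1\}.$$
Their entropy at scale $2^{-k}$ is of order $k^{\gamma-1}$.

For $\gamma=m+2$, add instead the maps $x/2+u(x)$, where $u$ is real on $\mathbb R^m$ and is holomorphic and bounded by 1 on the polydisc of radius 60. Cauchy's estimate gives $\|Du\|\le1/30$ on $\mathcal X$, so these maps satisfy Assumption 3. Their entropy at scale $2^{-k}$ is of order $k^{m+1}$ (Kolmogorov and Tikhomirov, 1959). ∎

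**Proof of Corollary 3.** At $k^*$, both terms are of order $n^{-s/(2s+d)}$, up to logarithms. The classes $\mathcal H_k$ are nested. So the bias is at least as large at every smaller depth, and the Rademacher complexity is at least as large at every greater depth. ∎
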